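# Computing minimal distinguishing formulas is in P or PSPACE-complete, for every finite signature of unary modalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Martens and Groote proved that a smallest Hennessy-Milner formula distinguishing two states is NP-hard to find. We determine the complexity of this problem for every system type and logic given by finitely many transition shapes and unary modalities, with negation and conjunction. Size is the number of modalities.

The problem is in P if joint observations are determined by their marginals, as in deterministic systems. It is also in P if all modalities are affine over GF(2), although minimal formulas can then be exponentially large and are returned in shared form. In every other non-trivial case it is PSPACE-complete, and PSPACE-hard to approximate within a factor $2^{n^{1-\varepsilon}}$ on $n$ states. This includes transition systems with one action and out-degree two, and Markov chains with fair coins. If shared subformulas are counted once, the first case stays in P and all other non-trivial cases are NP-complete.

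## 1 Introduction

A distinguishing formula explains why two states behave differently: it holds in one of them and fails in the other. For labelled transition systems (LTSs) such formulas are provided by Hennessy-Milner logic (HML) [8], and Cleaveland [2] showed how to compute them. An explanation is most useful when it is short, so one would like to compute a smallest one.

Martens and Groote [13] proved that this is NP-hard for HML, and NP-complete when subformulas are shared. They also showed that the nesting depth of modalities can be minimised in polynomial time, and they proposed a coalgebraic treatment as future work. For deterministic automata, on the other hand, a shortest distinguishing word is easy to find. This raises the question which feature of a system type, or of its logic, makes minimal explanations hard.

We answer this question for all logics with unary modalities over a finite set of transition shapes. Two conditions decide the matter. The first is the presence of a *twist*: two ways of branching over pairs of bits that look the same in each coordinate but differ jointly, such as the sets $\{00,11\}$ and $\{01,10\}$. The second is whether all modalities are *affine*, that is, compute parities. If the logic can distinguish any states at all, we obtain the following classification for systems with $n$ states.

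| Signature | Least size, worst case | Minimising size | Minimising shared size |
|---|---|---|---|
| no twist | at most $n-1$ | P | P |
| twist, affine | $2^{\Theta(n)}$ | P | NP-complete |
| twist, not affine | $2^{\Theta(n)}$ | PSPACE-complete | NP-complete |

HML lies in the last row. There, even approximation within $2^{n^{1-\varepsilon}}$ is PSPACE-hard, while minimising the depth as in [13] achieves $2^{O(n)}$. The middle row shows that exponential formula size alone does not cause hardness, and that sharing can turn an easy minimisation problem into a hard one.

The hardness proof has three ingredients. A twist forces a formula to distinguish two pairs of states. A non-affine modality allows it to do so with one copy of a subformula. Finally, no formula distinguishes three states pairwise, so a formula that avoids copying must make choices. We let these choices encode a computation.

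Distinguishing formulas have been computed for Markov chains [3], for general coalgebras [11, 20], and for behavioural distances [5]. These algorithms do not guarantee minimal size. Exponential lower bounds for ordinary modal logic appear in [4, 20], and games for proving size bounds in [7]. With a unary size bound, the closely related fitting problem for the description logic ALC is NP-complete [6]. We know of no earlier classification of minimisation across system types. Its form is modelled on Schaefer's theorem [17].

We reuse several ideas. Simulating gates by pairs of states goes back to the P-hardness of bisimilarity [1], and our conjunction gadget is a form of defender's forcing [9]. Lemma 7 uses the standard argument about non-affine functions from Post's completeness criterion [16]. The affine algorithm combines basis computation for weighted tree automata [14, 19] with Knuth's version of Dijkstra's algorithm [10].

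Section 2 gives the definitions and states the classification. Section 3 proves the hardness results, and Section 4 gives the algorithms and some instances. Three routine proofs are in the appendix.

## 2 Preliminaries

We write $\mathbb B=\{0,1\}$. Addition of bits is modulo 2, and bit vectors are ordered coordinatewise. A *predicate* on a set $X$ is a map $X\to\mathbb B$.

### 2.1 Signatures and systems

**Definition 1.** A *signature* $\Sigma$ consists of:

- a finite set of *shapes*, each with an arity,
- a finite set $\Lambda$ of *modalities*, and
- a function $g_\lambda:\mathbb B^k\to\mathbb B$ for each shape $g$ of arity $k$ and each $\lambda\in\Lambda$.

A *term* over $X$ is an expression $u=g(x_1,\dots,x_k)$ with $x_i\in X$, where repetitions are allowed. For a predicate $P$ on $X$ we put
$$\lambda(u,P)=g_\lambda(P(x_1),\dots,P(x_k)).$$
A *$\Sigma$-system* is a finite set $S$ of states with a term $\mathrm{step}(s)$ over $S$ for every $s\in S$. The arguments of this term are the *successors* of $s$. Throughout, $n=|S|$.

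**Example 2.** In an LTS, the shape of a state is the list of actions on its outgoing transitions, and $g_a$ is the disjunction of the positions labelled $a$. In a Markov chain, a shape is a list of probabilities, and the modalities "with probability at least $p$" [12] are threshold functions. A proposition letter is a modality for which each $g_\lambda$ is constant.

More generally, let $F$ be a set functor. A unary predicate lifting is a subset $\lambda\subseteq F\mathbb B$ [18]. Each $g\in F\{1,\dots,k\}$ is a shape, with $g_\lambda(b)=1$ iff $Fb(g)\in\lambda$. On finitely many shapes only finitely many liftings differ. Thus Definition 1 covers all coalgebraic logics with unary modalities [15, 18], restricted to finitely many shapes. No category theory is needed below.

### 2.2 Formulas

Formulas are given by
$$\phi::=\mathit{tt}\mid\langle\lambda\rangle\phi\mid\neg\phi\mid\phi\wedge\phi .$$
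A formula defines a predicate on $S$, where $(\langle\lambda\rangle\phi)(s)=\lambda(\mathrm{step}(s),\phi)$. We use the usual abbreviations $\mathit{ff}$ and $\vee$, and we write $\phi+0$ for $\phi$ and $\phi+1$ for $\neg\phi$. The formula $\phi$ *distinguishes* $s$ and $t$, or *cuts* the pair $(s,t)$, if $\phi(s)\ne\phi(t)$.

A formula $\langle\lambda\rangle\chi$ is called *modal*. Its *children* are the outermost modal subformulas of $\chi$. A *path of length $d$* is a sequence $\sigma_0,\dots,\sigma_d$ in which each formula is a child of the previous one. We then call $\sigma_d$ a *$d$-descendant* of $\sigma_0$. The following is immediate from the semantics.

**Fact 3.**

1. If $\phi$ cuts $(s,t)$, then so does an outermost modal subformula of $\phi$.
2. Let $\mathrm{step}(s)=g(s_1,\dots,s_k)$ and $\mathrm{step}(t)=g(t_1,\dots,t_k)$. If a modal formula cuts $(s,t)$, then one of its children cuts some $(s_i,t_i)$.

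**Metrics.** The *size* $|\phi|$ is the number of occurrences of modalities. The *shared size* $\|\phi\|$ is the number of different modal subformulas. The *depth* is the largest number of nested modalities. The depth is at most $\|\phi\|$, and $\|\phi\|\le|\phi|$.

**Representation.** Algorithms return formulas as directed acyclic graphs. Hence they can return formulas of exponential size in polynomial time.

### 2.3 The classification

The input of the following problems is a $\Sigma$-system, two distinguishable states, and a number $l$ in binary.

- **MIN-DIST($\Sigma$):** is there a distinguishing formula with $|\phi|\le l$?
- **SHARED-DIST($\Sigma$):** is there a distinguishing formula with $\|\phi\|\le l$?

The decision problem in [13] additionally bounds the depth by $n$. The definition of a minimal formula in [13] has no such bound, and we follow that definition.

**Definition 4.** A signature is *trivial* if, for all $\lambda$ and $b$, the value $g_\lambda(b,\dots,b)$ does not depend on $g$. It is *affine* if each $g_\lambda$ is a constant plus a sum of some of its arguments.

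A *twist* is a pair of terms $u,v$ over $\mathbb B^2$ such that:

- **(T1)** $\nu(u,P)=\nu(v,P)$ for every $\nu\in\Lambda$ and every predicate $P$ that depends on at most one coordinate;
- **(T2)** $\mu(u,H)\ne\mu(v,H)$ for some $\mu\in\Lambda$ and some predicate $H$.

All three properties can be checked by a finite search. Over a trivial signature every formula is constant, so there is nothing to distinguish.

**Example 5.**

1. Suppose that each $g_\lambda$ depends on at most one argument, as for deterministic automata. Then the map $P\mapsto\nu(u,P)$ is constant or of the form $P(x)+c$. The constant predicates reveal the form and the constant, and the two coordinate projections determine $x$. So there is no twist.
2. Let $g$ be a binary shape for which all $g_\lambda$ are symmetric and at least one is not constant. Then $g(00,11)$ and $g(01,10)$ form a twist.

**Theorem 6.** *Let $\Sigma$ be a non-trivial signature.*

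1. *If $\Sigma$ has no twist, then the least size, shared size and depth of a distinguishing formula coincide and are at most $n-1$. A formula attaining them is computable in polynomial time.*
2. *If $\Sigma$ is affine, then a distinguishing formula of least size is computable in polynomial time.*
3. *If $\Sigma$ has a twist, then the least size is $2^{\Theta(n)}$ in the worst case, and SHARED-DIST($\Sigma$) is NP-complete.*
4. *If $\Sigma$ has a twist and is not affine, then MIN-DIST($\Sigma$) is PSPACE-complete. Moreover, for every $0<\varepsilon<1/2$:*
   - *it is PSPACE-hard to tell least size at most $2^{n^\varepsilon}$ from least size at least $2^{n^{1-\varepsilon}}$;*
   - *it is NP-hard to tell least size at most $4n$ from least size at least $2^{n^{1-\varepsilon}}$.*

## 3 Hardness results

In this section $\Sigma$ is non-trivial and has a twist $u,v$, with $\mu$ and $H$ as in (T2). When we use a term over existing states as a state, we mean a new state with that term as its step.

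### 3.1 A gate

By non-triviality there is a formula $\kappa$, of the form $\langle\nu\rangle\mathit{tt}$ or $\langle\nu\rangle\mathit{ff}$, that is true for some shapes and false for the others. We call $\kappa(s)$ the *colour* of $s$. All our systems contain states $o_0,o_1$, where $o_c$ has colour $c$ and no successors other than itself.

**Lemma 7.** *There are a modality $\lambda$ and a term $G(x,y,o)$ over three variables such that the function $f(a,b)=\lambda(G,[x\mapsto a,\,y\mapsto b,\,o\mapsto0])$ has the form*
$$f(a,b)=\begin{cases}a+b+\gamma&\text{if $\Sigma$ is affine,}\\ ab+\alpha a+\beta b+\gamma&\text{otherwise.}\end{cases}$$

The proof is in the appendix. We fix $\lambda$ and $G$, and write $g$ for the shape of $G$. As $f$ is not constant, among the states $G(o_a,o_b,o_0)$ there are two, $e_0$ and $e_1$, with $(\langle\lambda\rangle\kappa)(e_i)=i$.

**Lemma 8.** *There are a number $h\in\{1,2\}$ and, for each colour $c$, a construction of constant size that turns states $x,y$ of colour $c$ into a new state $x\star y$, with the following properties for fixed $c$.*

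1. *The state $x\star y$ has shape $g$, and its value under $\langle\lambda\rangle\kappa$ does not depend on $x,y$.*
2. *If a modal formula cuts $(x\star y,\,x'\star y')$, then one of its $h$-descendants cuts $(x,x')$ or $(y,y')$.*
3. *For every $\phi$ there are formulas $\mathrm{and}(\phi)$ and $\mathrm{or}(\phi)$ whose values at every $x\star y$ are $\phi(x)\wedge\phi(y)$ and $\phi(x)\vee\phi(y)$.*
4. *If $\Sigma$ is not affine, each of these formulas has size at most $|\phi|+2h$. Each has at most $h$ modal subformulas besides $\kappa$ and those of $\phi$.*

*Proof.* It suffices to construct one of $\mathrm{and}$ and $\mathrm{or}$, since De Morgan's laws give the other.

First suppose that $\Sigma$ is not affine. Put
$$G_c(x,y)=G(x,y,o_{1-c}),\qquad E_c(\phi)=\langle\lambda\rangle\big((\kappa+1+c)\wedge\phi\big)+\gamma .$$
The argument of $\langle\lambda\rangle$ agrees with $\phi$ on colour $c$ and is false at $o_{1-c}$. So $E_c(\phi)$ has value $ab+\alpha a+\beta b$ at $G_c(x,y)$, where $a=\phi(x)$ and $b=\phi(y)$.

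If $\alpha=\beta$, this value is $a\wedge b$ or $a\vee b$. We take $h=1$ and $x\star y=G_c(x,y)$.

Otherwise we may assume $\alpha=1$ and $\beta=0$, by exchanging $x$ and $y$ in $G$. The value is then $a\wedge\neg b$, and at $G_c(x,o_{1-c})$ it is $a$. Let $c'$ be the colour of $g$. We take $h=2$ and
$$x\star y=G_{c'}\big(G_c(x,o_{1-c}),\,G_c(x,y)\big).$$
At this state $E_{c'}(E_c(\phi))$ has value $a\wedge\neg(a\wedge\neg b)=a\wedge b$.

Now suppose that $\Sigma$ is affine. For every $\phi$, one of $\langle\lambda\rangle\phi$ and its negation has value $\phi(x)+\phi(y)$ at all states $G(x,y,o_0)$. Call it $E(\phi)$. For $x,y$ of colour $c$ put
$$L(x)=G(x,o_c,o_0),\qquad R(y)=G(y,o_{1-c},o_0),\qquad x\star y=G(L(x),R(y),o_0),$$
and take $h=2$. The formula $\tau=E(\kappa)$ is false at all states $L(x)$ and true at all states $R(y)$. Therefore
$$\mathrm{left}(\phi)=E\big(\neg\tau\wedge(E(\phi)+\phi(o_c))\big),\qquad \mathrm{right}(\phi)=E\big(\tau\wedge(E(\phi)+\phi(o_{1-c}))\big)$$
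have the values $\phi(x)$ and $\phi(y)$ at $x\star y$. Their conjunction is $\mathrm{and}(\phi)$.

This proves (3), and (4) is read off from the formulas. Item (1) holds because $c$ determines the colours of the successors of $x\star y$. For (2), the two constructions differ only in the places of $x$ and $y$, which lie exactly $h$ steps from the root. Apply Fact 3(2) $h$ times. ∎

### 3.2 Choice circuits

**Definition 9.** A *choice circuit* $C$ is a sequence of *stages*, each mapping a bit vector to a bit vector. There are three kinds.

- In an *or-stage*, each output is the disjunction of two inputs, which may be equal.
- In an *and-stage*, each output is the conjunction of two inputs, which may be equal.
- In a *choice stage*, one input $z$ is replaced by two outputs, either $(z,0)$ or $(0,z)$. The other inputs are copied.

A *schedule* $\pi$ selects an option in each choice stage and so defines a monotone function $C_\pi$. The *relaxed* function $C_*$ is obtained by using $(z,z)$ in every choice stage.

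Any circuit of binary $\wedge$- and $\vee$-gates can be arranged in stages. We evaluate one gate per stage and copy the other values by $x\wedge x$ or $x\vee x$.

A CNF formula $\Phi$ with non-empty clauses gives a choice circuit $C^\Phi$ with one input and one output. It copies its input once per variable, splits each copy into two literals by a choice stage, and then evaluates $\Phi$, one gate per stage. Some schedule has $C^\Phi_\pi(1)=1$ iff $\Phi$ is satisfiable, whereas always $C^\Phi_*(1)=1$.

We now translate circuits into systems. A *wire* is a pair of states $x=(x_0,x_1)$. A *bus* is a tuple of wires whose states all have the same colour. A formula *carries* the bit $a$ on $x$ if it is false at $x_0$ and has value $a$ at $x_1$. Carrying a vector on a bus is defined wire by wire.

By (T1), $H$ is not constant. So $H=H'+\delta$ for a bit $\delta$ and a predicate $H'$ that is true in exactly one or two points. Call these points $(i_1,j_1)$ and $(i_2,j_2)$, possibly equal. We write $[i=i']$ for the truth value of $i=i'$.

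**Definition 10.** Given an input bus, the output bus and the *height* of a stage are as follows.

- *Or-stage,* height $h$. The output for wires $x,y$ is $(x_0\star y_0,\ x_1\star y_1)$.
- *And-stage,* height $2h+1$. For wires $x,y$ and $i,j\in\mathbb B$ let
$$w_{ij}=(x_{[i=i_1]}\star y_{[j=j_1]})\star(x_{[i=i_2]}\star y_{[j=j_2]}).$$
The output is $x\sqcap y=(u(w),v(w))$, obtained by substituting $w_{ij}$ for $(i,j)$ in the twist. We order $u,v$ such that $\mu(u,H)=\mu(u,\delta)$, where $\delta$ is read as a constant predicate. This is possible by (T1) and (T2).
- *Choice stage* on the wire $z$, height $4h+1$. Let
$$p_0=(z_0\star z_0)\star(z_0\star z_0),\quad p_1=(z_1\star z_1)\star(z_0\star z_0),\quad p_2=(z_0\star z_1)\star(z_0\star z_1).$$
The two new outputs are $(p_0,p_1)\sqcap(p_2,p_1)$ and $(p_0,p_2)\sqcap(p_1,p_2)$. Any other wire $x$ gives the output $x'\sqcap x'$, where $x'_i=(x_i\star x_i)\star(x_i\star x_i)$.

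A circuit is translated stage by stage. Its height $D$ is the sum of the heights of its stages.

The outputs of a stage form a bus, because $u$ and $v$ have the same colour by (T1). The next lemma shows that formulas can run the circuit.

**Lemma 11.** *Let $\pi$ be a schedule or $*$. For every $\phi$ there is a formula $C_\pi[\phi]$ with the following property: if $\phi$ carries $a$ on the input bus, then $C_\pi[\phi]$ carries $C_\pi(a)$ on the output bus. The same formula works for all translations of $C$ whose input buses have the same colour.*

*If $\Sigma$ is not affine and $\pi$ is a schedule, then $|C_\pi[\phi]|\le|\phi|+2D$, and $C_\pi[\phi]$ has at most $D$ modal subformulas besides $\kappa$ and those of $\phi$.*

*Proof.* It suffices to treat one stage. For an or-stage take $\mathrm{or}(\phi)$.

For an and-stage let $\psi=\mathrm{or}(\mathrm{and}(\phi))$. If $\phi$ carries 1 on both $x$ and $y$, then $\psi(w_{ij})=H'(i,j)$. If $\phi$ carries 0 on one of them, then $\psi(w_{ij})=0$ for all $i,j$, whatever $\phi$ does on the other. Hence
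$$A(\phi)=\langle\mu\rangle(\psi+\delta)+\mu(u,\delta)$$
carries 1 on $x\sqcap y$ in the first case and 0 in the second.

For a choice stage, let $\phi$ carry $b$ on $z$. On $(p_0,p_1,p_2)$ the formula $\mathrm{or}(\mathrm{and}(\phi))$ has the values $(0,b,0)$, and $\mathrm{and}(\mathrm{or}(\phi))$ has the values $(0,0,b)$. Both carry on $x'$ what $\phi$ carries on $x$. Applying $A$ gives formulas for the two options, and their disjunction serves for $*$.

The bounds follow from Lemma 8(4). ∎

Conversely, a formula that follows a single path can do no more than run the circuit. A *witness* for a modal formula $\sigma$ is a path of length $D$ from $\sigma$ to a formula that cuts an input wire. Let $\mathrm{in}(\sigma)$ and $\mathrm{out}(\sigma)$ be the bit vectors marking the input and output wires that $\sigma$ cuts.

**Lemma 12.** *Every modal formula $\sigma$ that cuts an output wire has a witness. If it has exactly one, ending in $\sigma'$, then $\mathrm{out}(\sigma)\le C_\pi(\mathrm{in}(\sigma'))$ for some schedule $\pi$.*

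*Proof.* First consider a single stage. For an or-stage both claims follow from Lemma 8(2).

Suppose that $\sigma=\langle\nu\rangle\chi$ cuts $x\sqcap y$. By (T1), the predicate $(i,j)\mapsto\chi(w_{ij})$ depends on both coordinates. So some child of $\sigma$ cuts a pair $(w_{0j},w_{1j})$, and some child cuts a pair $(w_{i0},w_{i1})$. Applying Lemma 8(2) twice to each, we find a $(2h+1)$-descendant of $\sigma$ that cuts $x$, and one that cuts $y$. If the witness is unique, both are $\sigma'$. This settles and-stages.

For a choice stage, the same argument and Lemma 8(2) give the following. If $\sigma$ cuts the copy of $x$, then some witness ends in a formula that cuts $x$. If $\sigma$ cuts one of the two new outputs, then some witness ends in a formula that cuts $z$.

Suppose that $\sigma$ cuts both new outputs. Then each of the three pairs from $p_0,p_1,p_2$ is cut by a $(2h+1)$-descendant. No predicate cuts all three pairs, so two of these descendants differ. Each lies on a witness. Hence a formula with a unique witness cuts at most one of the two new outputs, as required.

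Now let $C$ consist of $C'$ followed by one stage $T$, and use induction. The formula $\sigma$ has a witness for $T$, and every such witness extends to one for $C$. Suppose that the witness for $C$ is unique. Then so is the witness for $T$, and its last formula has a unique witness for $C'$, which ends in $\sigma'$. The two inequalities compose by monotonicity. ∎

### 3.3 Reduction for size

**Definition 13.** A *loop* is a choice circuit $C$ with inputs $(z,a_1,\dots,a_m)$ and $m$ outputs such that:

- its last stage is an or-stage;
- the last bit of $C_\pi(z,a)$ is at least $a_m$, for every schedule $\pi$;
- the last bit of $C_*(1,a)$ is always 1.

A vector is *reachable* if it arises from $0^m$ by repeated *rounds* $a\mapsto C_\pi(1,a)$, with any schedule in each round. The loop is *live* if some reachable vector has last bit 1.

**Lemma 14.** *It is PSPACE-hard to tell loops that are live within $2^m$ rounds from loops that are not live. It is NP-hard to tell loops that are live within one round from loops that are not live.*

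The proof is in the appendix.

For a loop $C$ and $r\ge1$, the system $M(C,r)$ contains $r$ translations of $C$, which we call copies. Let $z^i$ be the last output wire of copy $i$. The input bus of copy $i$ consists of $z^{i-1}$ followed by the output bus of copy $i$ itself. This feedback is well defined, because the translation depends only on the colour of the input bus, and all output states have shape $g$.

It remains to define $z^0$. By Lemma 8(1), all output states have the same value under $\langle\lambda\rangle\kappa$. Let $e\in\{e_0,e_1\}$ have the other value, and put $z^0=(z^1_0,e)$.

If a copy has $N$ states, then $D\le N$ and $n=rN+3$. The following lemma is the core of the reduction.

**Lemma 15.** *In $M(C,r)$ the following hold.*

1. *Some formula cuts $z^r$.*
2. *If $C$ is live within $q$ rounds and $\Sigma$ is not affine, then a formula of size at most $4qn$ cuts $z^r$.*
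3. *If $C$ is not live, then every formula that cuts $z^r$ has size at least $2^r$.*

*Proof.* Let $\iota$ be $\langle\lambda\rangle\kappa$ or its negation, chosen to be true at $e$. It carries $0^m$ on every output bus.

Suppose that $\phi$ is true at $e$ and carries a vector on every output bus. Then it carries a vector on every input bus, with 1 on $z^0$. By Lemma 11, $C_\pi[\phi]\vee\iota$ is again such a formula, and it applies $C_\pi$ in all copies at once. We iterate this step, starting from $\iota$.

(1) Use $*$ in every step. After $i$ steps the wires $z^1,\dots,z^i$ carry 1.

(2) Take at most $q$ schedules that show liveness, and repeat this sequence $r$ times. Once $z^{i-1}$ carries 1, it keeps doing so. By monotonicity, the next repetition then makes $z^i$ carry 1. The final formula has size at most $2+rq(2D+2)\le4qn$.

(3) Let $\phi$ be a modal formula that cuts $z^i$, with $i\ge1$. We show that $\phi$ contains two disjoint occurrences of modal formulas that cut $z^{i-1}$. Since cutting $z^0$ takes at least one modality, the bound then follows by induction and Fact 3(1).

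Assume that there are no two such occurrences, and consider copy $i$. Every modal formula that cuts an input wire has a modal subformula that cuts $z^{i-1}$. Indeed, any other input wire is also an output wire. For such a wire Lemma 12 gives a formula of smaller depth that cuts an input wire, and we repeat.

It follows that no modal subformula of $\phi$ has two witnesses. Two witnesses would part at two different children of one formula, and each of these children would contain a modal formula that cuts $z^{i-1}$.

We claim that for every modal subformula $\sigma$ of $\phi$ there is a reachable vector $a$ with $\mathrm{out}(\sigma)\le a$. We use induction on the depth. If $\mathrm{out}(\sigma)=0^m$ this is clear. Otherwise $\sigma$ has a unique witness, ending in some $\sigma'$. By induction $\mathrm{out}(\sigma')\le a$ for a reachable $a$, and hence $\mathrm{in}(\sigma')\le(1,a)$. Lemma 12 and monotonicity give $\mathrm{out}(\sigma)\le C_\pi(1,a)$, which is reachable.

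The last bit of $\mathrm{out}(\phi)$ is 1. So the claim for $\sigma=\phi$ shows that $C$ is live, a contradiction. ∎

**Theorem 16.** *For a non-trivial signature with a twist, the least size of a distinguishing formula is $2^{\Omega(n)}$ in the worst case. If the signature is not affine, the hardness statements of Theorem 6(4) hold.*

*Proof.* For the first claim, fix a loop that is not live and let $r$ grow.

For the second, fix an integer $K\ge2/\varepsilon$. Given a loop from Lemma 14, construct $M(C,r)$ with $r=N^K$. This takes polynomial time, and $n=N^{K+1}+3$. By padding $C$ with stages that only copy, we may assume that $N$ exceeds any given constant. Then $n^\varepsilon\ge N^2$ and $n^{1-\varepsilon}\le4N^{K-1}\le r$.

We apply Lemma 15 to the pair $z^r$. If $C$ is not live, the least size is at least $2^{n^{1-\varepsilon}}$. If $C$ is live within $2^m\le2^N$ rounds, it is at most $2^{N+2}n\le2^{n^\varepsilon}$. If $C$ is live within one round, it is at most $4n$. The threshold $l=2^r-1$ gives the reduction to MIN-DIST($\Sigma$). ∎

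In the one-round case the small formula has depth at most $2+rD<n$. So the NP-hard gap also applies to the depth-bounded problem of [13].

### 3.4 Reduction for shared size

With sharing, copying a subformula is free. We therefore use a budget that allows exactly one modality per level.

**Theorem 17.** *For a non-trivial signature $\Sigma$ with a twist, SHARED-DIST($\Sigma$) is NP-hard.*

*Proof.* We translate $C^\Phi$ with input wire $(e_0,e_1)$, on which $\langle\lambda\rangle\kappa$ carries 1. We show that the output wire is cut by a formula of shared size at most $D+2$ iff $\Phi$ is satisfiable.

*The non-affine case.* By Lemma 11, $C^\Phi_*[\langle\lambda\rangle\kappa]$ cuts the output, so its two states are distinguishable. A satisfying schedule gives a formula of shared size at most $D+2$.

Conversely, let a modal formula $\sigma$ with $\|\sigma\|\le D+2$ cut the output. Any witness consists of $D+1$ formulas, and by Fact 3(2) its last formula has a child. These $D+2$ formulas have strictly decreasing depth, so they are all the modal subformulas of $\sigma$. Hence the witness is unique, and Lemma 12 yields a satisfying schedule.

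*The affine case.* Here we use a different translation. Affinity gives
$$\nu(u,P+Q)=\nu(u,P)+\nu(u,Q)+\nu(u,0),$$
and likewise for $v$. So (T1) extends to all affine predicates on $\mathbb B^2$. Every other predicate is $ij$ plus an affine one, so we may take $H(i,j)=ij$. We order $u,v$ such that $\mu(u,H)=\mu(u,0)$.

We describe each stage together with the formula that runs it, given a formula $\phi$ that carries its input.

- An or-stage is built as before and has height 2. In $C^\Phi$ at most one of its gates has two different inputs. So one of $\mathrm{left}(\phi)$ and $\mathrm{right}(\phi)$ carries the correct output.
- An and-stage has height 4. Its output is $x\sqcap y=(u(w),v(w))$, now with
$$w_{ij}=G\big(L(x_i),\,R(L(y_j)),\,o_0\big).$$
The formula $\psi=\mathrm{left}(\phi)$ has value $\phi(x_i)$ at $w_{ij}$. At $R(L(y_j))$ it has value $\phi(y_j)+b$, for a bit $b$ that is the same throughout the stage. So $\psi'=E(\tau\wedge(\psi+b))$ has value $\phi(y_j)$ at $w_{ij}$. Hence $\langle\mu\rangle(\psi\wedge\psi')+\mu(u,0)$ carries the conjunction.
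- A choice stage has height 6. We take $p_0=z_0\star z_0$, $p_1=z_1\star z_0$, $p_2=z_0\star z_1$ and $x'_i=x_i\star x_i$. The outputs are formed as before, with the new $\sqcap$. The two options are run by $\mathrm{left}(\phi)$ or $\mathrm{right}(\phi)$, followed by the formula for an and-stage. Their disjunction runs $*$.

Thus the two output states are distinguishable. Under a schedule, each stage adds at most as many modal subformulas as its height. So a satisfiable $\Phi$ gives shared size at most $D+2$.

Conversely, let a formula of shared size at most $D+2$ cut the output. List its modal subformulas $\sigma_1,\sigma_2,\dots$ by non-decreasing depth. Let $\mathrm{time}(x)$ be the least $k$ such that $\sigma_k$ cuts the wire $x$, or $\infty$ if there is none. The input wire has time at least 2.

We claim the following for every initial part $C'$ of the circuit, of height $D'$. All its outputs have time at least $D'+2$, and the vector marking those with time exactly $D'+2$ is at most $C'_\pi(1)$ for some schedule $\pi$. For $C'=C^\Phi$ this shows that $\Phi$ is satisfiable.

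For the induction step, let all inputs of a stage have time at least $T$. For an or-stage, Lemma 8(2) shows that the output for $x,y$ has time at least $\min(\mathrm{time}(x),\mathrm{time}(y))+2$, as required.

For an and-stage we show that $\mathrm{time}(x\sqcap y)\ge T+4$, with equality only if both $x$ and $y$ have time $T$. Call $(i,j)\mapsto\chi(w_{ij})$ the *pattern* of a formula $\chi$. Each $\sigma_k$ has an affine pattern, because $\Sigma$ is affine and each successor of $w_{ij}$ depends on at most one index. By Fact 3(2), this pattern depends on $i$ only if $k\ge\mathrm{time}(x)+2$, and on $j$ only if $k\ge\mathrm{time}(y)+3$.

Let $\sigma_k=\langle\nu\rangle\chi$ cut $x\sqcap y$. Then the pattern of $\chi$ is not affine, and $\chi$ is a Boolean combination of $\sigma_1,\dots,\sigma_{k-1}$. So one of their patterns depends on $j$, and at least two of them are not constant. The first fact gives $k\ge\mathrm{time}(y)+4\ge T+4$.

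If $k=T+4$, then $\mathrm{time}(y)=T$. By the second fact, some $\sigma_{k'}$ with $k'\le T+2$ has a non-constant pattern. This pattern cannot depend on $j$, so it depends on $i$, and $\mathrm{time}(x)=T$.

For a choice stage, each pair from $p_0,p_1,p_2$ has time at least $\mathrm{time}(z)+2$, and each $x'$ has time at least $\mathrm{time}(x)+2$. By the previous case, every output has time at least $T+6$, with equality only if its input has time $T$. If both new outputs had time $T+6$, then $\sigma_{T+2}$ would cut all three pairs, which is impossible. This proves the claim. ∎

The matching upper bounds are proved in the appendix.

**Lemma 18.** *For every signature $\Sigma$, MIN-DIST($\Sigma$) is in PSPACE and SHARED-DIST($\Sigma$) is in NP.*

## 4 Efficient algorithms

We first observe that the depth minimisation of [13] works for every signature. We then treat the two cases in which size can be minimised.

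### 4.1 Minimal depth

Write $s\approx_d t$ if no formula of depth at most $d$ distinguishes $s$ and $t$. The formulas of depth at most $d$ define exactly the predicates that are constant on $\approx_d$-classes. Hence
$$s\approx_{d+1}t\iff\lambda(\mathrm{step}(s),P)=\lambda(\mathrm{step}(t),P)\ \text{ for all $\lambda$ and all such $P$.}\tag{1}$$
In particular, the relations $\approx_d$ are stable from $d=n-1$ on.

**Proposition 19.** *For every signature, a distinguishing formula of least depth and of size $2^{O(n)}$ is computable in polynomial time.*

*Proof.* Let $k$ be the largest arity. In (1), only the values of $P$ on the at most $2k$ successors of $s$ and $t$ matter. So all $\approx_d$ are computable in polynomial time.

Suppose that $s\approx_d t$ and that $\lambda,P$ violate the right-hand side of (1). Then $s$ and $t$ are distinguished by
$$\langle\lambda\rangle\bigvee_{P(x)=1}\ \bigwedge_{P(y)=0}\phi_{xy}.$$
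Here $x,y$ range over those successors, and $\phi_{xy}$ is a previously computed formula of depth at most $d$, negated if necessary so that it is true at $x$ and false at $y$. At most $k^2$ such formulas occur, which gives the size bound. ∎

### 4.2 Signatures without a twist

**Theorem 20.** *Let $\Sigma$ have no twist. Then a distinguishing formula of least depth and without conjunctions is computable in polynomial time. It also has least size and least shared size.*

*Proof.* Say that terms $u,v$ over $S$ *agree on* $P$ if $\lambda(u,Q)=\lambda(v,Q)$ for all $\lambda$ and all $Q\in\{0,1,P,\neg P\}$.

Suppose that they agree on $P_1$ and $P_2$. Replace each state $x$ in $u$ and $v$ by $(P_1(x),P_2(x))$. The resulting terms satisfy (T1), so they do not satisfy (T2). Thus $u$ and $v$ agree on $P_1\wedge P_2$. So the predicates on which two terms agree are closed under Boolean operations.

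Put $X_0=\{\mathit{tt}\}$. To obtain $X_{d+1}$, start from $X_d$ and try all formulas $\langle\lambda\rangle\chi$ and $\langle\lambda\rangle\neg\chi$ with $\chi\in X_d$. Add a formula whenever it cuts a pair that the current set does not cut. Each $X_d$ has at most $n$ elements, all without conjunctions and of size at most $d$.

We show by induction that $X_d$ cuts every pair with $s\not\approx_d t$. If $X_{d+1}$ does not cut $(s,t)$, then none of the tried formulas does. As $\mathit{tt}\in X_d$, the terms $\mathrm{step}(s)$ and $\mathrm{step}(t)$ agree on all members of $X_d$, and hence on their Boolean combinations. By induction these are all the predicates that are constant on $\approx_d$-classes. So (1) gives $s\approx_{d+1}t$.

For the least $d$ with $s\not\approx_d t$, we thus find a distinguishing formula of size at most $d$. Every distinguishing formula has depth, shared size and size at least $d$. ∎

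### 4.3 Affine signatures

We regard a formula as a vector in $\mathrm{GF}(2)^S$. The algorithm builds a basis for the span of all formulas, taking small formulas first.

> **Algorithm 1.** Minimal distinguishing formula for an affine signature.
>
> 1. Let $B$ be the list containing only $\mathit{tt}$.
> 2. The *candidates* are $\langle\lambda\rangle\mathit{ff}$, $\langle\lambda\rangle\theta$ and $\theta\wedge\theta'$, for $\lambda\in\Lambda$ and $\theta,\theta'$ in the current list $B$.
> 3. While some candidate is outside the span of $B$, append such a candidate of least size.
> 4. Return the first member of $B$ that distinguishes $s$ and $t$.

**Theorem 21.** *For an affine signature and distinguishable states $s,t$, Algorithm 1 returns a distinguishing formula of least size in polynomial time.*

*Proof.* The list is linearly independent, so it has at most $n$ members. Each iteration tests $O(n^2+n|\Lambda|)$ candidates by Gaussian elimination. All sizes are at most $2^n$ and are stored in binary. So the running time is polynomial.

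The sizes along $B$ do not decrease. Indeed, a candidate that is outside the span after $\theta$ is appended either contains $\theta$ or was already eligible when $\theta$ was chosen.

Let $W_k$ be the span of the members of size at most $k$ in the final list. Every candidate $\xi$ of the final list lies in $W_{|\xi|}$. To see this, consider the moment when $B$ consists exactly of the members of size at most $|\xi|$. Then $\xi$ is already a candidate. If it were outside the span, the next member would also have size at most $|\xi|$.

We now prove $\phi\in W_{|\phi|}$ for every formula $\phi$, by structural induction. This is clear for $\mathit{tt}$. For negation it follows from the vector identity $\neg\phi=\mathit{tt}+\phi$.

For the other cases, write $\phi=\theta_1+\dots+\theta_m$ and $\psi=\theta'_1+\dots+\theta'_{m'}$ with members of $B$ such that $|\theta_i|\le|\phi|$ and $|\theta'_j|\le|\psi|$. Conjunction is bilinear and the modalities are affine. So, as vectors,
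$$\phi\wedge\psi=\sum_{i,j}\theta_i\wedge\theta'_j,\qquad \langle\lambda\rangle\phi=(m+1)\,\langle\lambda\rangle\mathit{ff}+\sum_i\langle\lambda\rangle\theta_i .$$
Each summand is a candidate that is no larger than the formula on the left. This completes the induction.

Finally, if $\phi(s)+\phi(t)=1$, then $\theta_i(s)+\theta_i(t)=1$ for some $i$. So $B$ contains a distinguishing formula of size at most $|\phi|$. ∎

Theorems 16, 17, 20 and 21, together with Lemma 18 and Proposition 19, prove Theorem 6.

### 4.4 Instances

**Corollary 22.** *Theorem 6(3) and (4) apply to:*

1. *HML on LTSs with one action and at most two outgoing transitions per state;*
2. *the logic with modalities "with probability at least $p$", on Markov chains in which each state stops or tosses a fair coin;*
3. *contingency logic, whose modality says "true in some but not all successors", with one proposition letter and at most three successors per state.*

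*Theorem 6(2) and (3) apply to:*

4. *the same contingency logic with at most two successors per state;*
5. *the logic of "true in an odd number of successors", counted with multiplicity, with any fixed bound $k\ge2$ on the number of successors.*

*Proof.* All five signatures are non-trivial and have the twist of Example 5(2). Binary disjunction and ternary not-all-equal are not affine. Binary not-all-equal and parity are affine. ∎

The algorithms of Theorems 20 and 21 and Lemma 18 use the signature only to evaluate modalities. They therefore also work for unbounded branching, provided that $\Lambda$ is listed in the input and each $g_\lambda$ can be evaluated in polynomial time. In particular, MIN-DIST for HML on arbitrary finite LTSs is PSPACE-complete.

## 5 Conclusions & Future work

For finite signatures of unary modalities, two checkable properties determine the cost of a minimal explanation. In a non-trivial signature, a twist makes formulas exponentially large in the worst case and makes shared size NP-hard to minimise. Size itself can still be minimised if all modalities are affine. Otherwise the problem is PSPACE-complete, and the guarantee $2^{O(n)}$ of depth minimisation cannot be improved to $2^{n^{1-\varepsilon}}$ in polynomial time unless P = PSPACE.

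The classification does not cover modalities with several formula arguments. For these, distinguishing the two terms of a twist may itself require two subformulas, so further tractable cases may exist. It would also be interesting to classify the negation-free logics that characterise simulation preorders.

## References

1. J. Balcázar, J. Gabarró, M. Sántha. Deciding bisimilarity is P-complete. *Formal Aspects of Computing* 4, 1992.
2. R. Cleaveland. On automatically explaining bisimulation inequivalence. *CAV*, 1990.
3. J. Desharnais, A. Edalat, P. Panangaden. Bisimulation for labelled Markov processes. *Information and Computation* 179, 2002.
4. S. Figueira, D. Gorín. On the size of shortest modal descriptions. *Advances in Modal Logic*, 2010.
5. J. Forster, L. Schröder, P. Wild, B. König, P. Nora. Computing distinguishing formulae for threshold-based behavioural distances. arXiv:2602.12084, 2026.
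6. M. Funk, J. C. Jung, T. Voellmer. SAT-based bounded fitting for the description logic ALC. *ISWC*, 2025.
7. L. Hella, M. Vilander. Formula size games for modal logic and μ-calculus. *Journal of Logic and Computation* 29, 2019.
8. M. Hennessy, R. Milner. On observing nondeterminism and concurrency. *ICALP*, 1980.
9. P. Jančar, J. Srba. Undecidability of bisimilarity by defender's forcing. *Journal of the ACM* 55, 2008.
10. D. E. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters* 6, 1977.
11. B. König, C. Mika-Michalski, L. Schröder. Explaining non-bisimilarity in a coalgebraic approach: games and distinguishing formulas. *CMCS*, 2020.
12. K. G. Larsen, A. Skou. Bisimulation through probabilistic testing. *Information and Computation* 94, 1991.
13. J. Martens, J. F. Groote. Computing minimal distinguishing Hennessy-Milner formulas is NP-hard, but variants are tractable. *CONCUR*, 2023. arXiv:2307.05265.
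14. I. Marušić, J. Worrell. Complexity of equivalence and learning for multiplicity tree automata. *Journal of Machine Learning Research* 16, 2015.
15. D. Pattinson. Expressive logics for coalgebras via terminal sequence induction. *Notre Dame Journal of Formal Logic* 45, 2004.
16. E. L. Post. *The Two-Valued Iterative Systems of Mathematical Logic.* Princeton University Press, 1941.
17. T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
18. L. Schröder. Expressivity of coalgebraic modal logic: the limits and beyond. *Theoretical Computer Science* 390, 2008.
19. H. Seidl. Deciding equivalence of finite tree automata. *SIAM Journal on Computing* 19, 1990.
20. T. Wißmann, S. Milius, L. Schröder. Quasilinear-time computation of generic modal witnesses for behavioural inequivalence. *Logical Methods in Computer Science* 18, 2022.

## A Proofs of Section 3

**Proof of Lemma 7.** If $\Sigma$ is affine, then by Example 5(1) and the existence of a twist, some $g_\lambda$ depends on two positions. Put $x$ and $y$ in these positions and $o$ elsewhere.

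Otherwise some $g_\lambda$, written as a multilinear polynomial over GF(2), has a monomial of degree at least 2. Among those monomials choose one of least degree. Put $x$ in one of its positions, $y$ in its other positions, and $o$ elsewhere. Setting $o$ to 0 removes every other monomial of degree at least 2, and the chosen monomial becomes $ab$. ∎

**Proof of Lemma 14.** For the second statement, take the loop with inputs $(z,y)$ and output $y\vee C^\Phi(z)$. It is live within one round if $\Phi$ is satisfiable, and it is not live otherwise.

For the first statement, we reduce from the following problem. Given a circuit $F:\mathbb B^k\to\mathbb B^k$ over $\wedge,\vee,\neg$, decide whether some iterate $F^j(0^k)$ has first bit 1. This is PSPACE-hard: let $F$ be the step function of a machine with polynomial space, where $0^k$ is mapped to the initial configuration and the first bit marks acceptance.

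Write $\hat b=(b,\neg b)\in\mathbb B^{2k}$. Computing each gate together with its negation gives a circuit $\hat F$ over $\wedge,\vee$ with $\hat F(\hat b)=\widehat{F(b)}$ and $\hat F(0^{2k})=0^{2k}$.

The loop has inputs $(z,a,y)$ with $a\in\mathbb B^{2k}$, so $m=2k+1$. One choice stage splits $z$ into $(\rho,\eta)$. The outputs are
$$a'_i=\begin{cases}\eta\wedge\hat F_i(a)&\text{if } i\le k,\\ \rho\vee(\eta\wedge\hat F_i(a))&\text{if } i>k,\end{cases}\qquad\qquad y'=y\vee a_1\vee(\rho\wedge\eta).$$
Arranged in stages and ended by an or-stage, this is a loop.

With $z=1$, one schedule resets $a$ to $\widehat{0^k}$ and the other applies $\hat F$. Under both, $\rho\wedge\eta=0$. So the reachable values of $a$ are $0^{2k}$ and the encodings of the iterates $F^j(0^k)$. Hence the loop is live iff some iterate has first bit 1. In that case it is live within $2^k+1\le2^m$ rounds. ∎

**Proof of Lemma 18.** For MIN-DIST we may assume that both arguments of every conjunction contain a modality, because constant arguments can be simplified away. A distinguishing formula of size at most $l$ then has at most $l$ leaves. Its syntax tree can be evaluated bottom-up with $\log_2l+1$ registers, by always treating the subtree with more leaves first.

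A nondeterministic machine guesses this evaluation. Each register holds a predicate on $S$ and a size of at most $l$. The machine accepts when a register holds a predicate that cuts $(s,t)$. This uses polynomial space, and Savitch's theorem applies.

For SHARED-DIST, guess pairs $(\lambda_1,P_1),\dots,(\lambda_j,P_j)$ with $j\le\min(l,n-1)$, and compute the predicates $Q_i(x)=\lambda_i(\mathrm{step}(x),P_i)$. Check that each $P_i$ is constant on the classes of states that agree on $Q_1,\dots,Q_{i-1}$, and that some $Q_i$ cuts $(s,t)$.

If the checks succeed, each $P_i$ is a Boolean combination of the earlier $Q$'s. This gives a distinguishing formula of shared size at most $j$. Conversely, list the modal subformulas of a distinguishing formula by depth, and drop those that do not refine the partition induced by the earlier ones. At most $n-1$ remain, and they give a successful guess. ∎
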